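# Tight bounds for randomized coordinate descent with linear constraints on arbitrary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized block coordinate descent (CD) for composite convex problems with $b$ blocks and $m$ coupling linear constraints, where working sets are drawn i.i.d. from an arbitrary distribution. We prove lower and upper bounds on the iteration complexity in terms of the size of the problem, the cost of freezing a block, and one combinatorial function of the distribution. They match up to factors depending only on $m$ in the iteration count and in the accuracy. We also obtain three more specific results. (i) On bounded Lipschitz problems with a Slater margin proportional to $b$, the best sampling of $q>m$ blocks has worst-case error $\Theta_m((b/k)^{1/(m+1)}/q)$ per block after $k\ge b$ iterations, until this quantity reaches order $1/b$. (ii) Exponential dependence on $m$ is unavoidable for small working sets, while uniformly sampled sets that are larger by a factor $O(m^2)$ give quadratic dependence. (iii) For a sum constraint with bounded, Lipschitz data and a coordinatewise separable nonsmooth term, we find the exact worst-case limiting error on every communication graph. It is zero only for the clique.

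## 1 INTRODUCTION

Randomized coordinate descent is well understood when the constraints separate across blocks [2]. Much less is known when a nonsmooth term is combined with constraints that couple the blocks, as in

$$\min_x\ F(x):=f(x)+\sum_{i=1}^b h_i(x_i)\quad\text{s.t.}\quad Ax=\sum_{i=1}^b A_ix_i=0. \tag{1}$$

Here $f$ is smooth and convex, each $h_i$ is proper, closed and convex, and $A$ has $m$ rows. Examples include the SVM dual and resource allocation with capacities. A feasible method must move several blocks together, and the sets of blocks that may move together form a communication network.

The standard guarantee for Problem (1) uses every set of $m+1$ blocks. Throughout, a subscript $m$ in $O_m$ or $\Theta_m$ hides constants that depend only on $m$.

**Theorem 1** (Necoara and Patrascu [3]). *If the nonsmooth term is coordinatewise separable and the initial level set is bounded, CD with uniformly random sets of $m+1$ blocks reaches expected error $\epsilon$ in $O_m(b^{m+1}/\epsilon)$ iterations, with the smoothness and level-set constants suppressed.*

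Reddi, Hefny, Downey, Dubey and Sra [1], who quote this bound as $O(b^m/\epsilon)$, removed its exponential dependence on $m$ in two cases. One is smooth problems on any connected graph, with blocks $A_i$ of full row rank. The other is coordinatewise separable composite problems with a sum constraint on the clique. They expected the second result to extend to general graphs [1, §4.2].

This leaves two questions. Which property of the network controls composite problems? When is exponential dependence on $m$ real? We answer both through the *meeting profile*, which measures how often a working set meets each of $m+1$ prescribed groups of $s$ blocks. The target accuracy determines the relevant group size $s$. The analyses in [1, 3] correspond to $s=1$, where the profile of a sparse network is zero.

**Contributions.**

- A lower bound for every sampling distribution (Theorem 3), with an upper bound that matches it up to $m$-dependent factors in the iteration count and the accuracy (Theorem 4).
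- The tight per-block error $\Theta_m((b/k)^{1/(m+1)}/q)$ for bounded Lipschitz problems with a Slater margin proportional to $b$ (Theorem 5). For a fixed per-block accuracy, the iteration count is therefore linear in $b$, against $b^{m+1}$ in Theorem 1.
- The working-set size at which exponential dependence on $m$ ends, to within a factor $O(m^2)$ (Theorem 6).
- The exact worst-case limiting error for bounded Lipschitz sum-constrained problems on every graph (Theorem 7). The extension expected in [1] fails on every incomplete graph.

| Paper | Nonsmooth term | Constraints | Network | Lower bound |
|---|---|---|---|---|
| [1] | × | full-row-rank blocks | connected graph | × |
| [1] | YES | sum | clique | × |
| [3] | YES | general | all $(m+1)$-sets | × |
| Ours | **YES** | **general** | **arbitrary** | **YES** |

*Table 1: Guarantees for feasible randomized CD.*

**Additional related work.** The smooth case is studied further in [4, 5]. Greedy selection [6, 7] and primal-dual CD [8] lie outside our model: the former adapts its working sets to the iterate, and the latter gives up feasibility. It is known that local exchanges can stall. Wu, Magnússon and Johansson [9] give examples on a four-node path and introduce barrier functions as a remedy. Economists have likewise asked when optimality within all small groups implies global optimality [10]. Our results quantify the loss on every network.

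The upper bounds borrow three ideas from discrete geometry. The fixed-point argument is modeled on existence proofs for regression depth [11, 12]. The use of a selection theorem [13, 15] to pass to sparse hypergraphs follows [14]. Lemma 11 is a Clarkson-type sampling argument [16].

## 2 PRELIMINARIES

Let $b\ge m+1\ge2$ and $h=\sum_i h_i$. A *sampling* is the distribution of a random set $S\subseteq[b]$. Sampling the edges of a graph is the case $|S|=2$. Norms are Euclidean. A point $x$ is feasible if $Ax=0$ and $h(x)<\infty$. For a feasible starting point $x^0$, let $X=\{x:Ax=0,\ F(x)\le F(x^0)\}$, and let $F^*$ be the optimal value.

**Assumption 1.** There is $L>0$ such that $f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac L2\|d\|^2$ whenever $d$ is supported on a possible value of $S$.

**Assumption 2.** Both $L\operatorname{diam}(X)^2$ and $F(x^0)-F^*$ are at most $\Phi<\infty$.

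**Assumption 3.** There is $\Gamma>0$ such that, for every $x\in X$ and $Z\subseteq[b]$, some $y\in X$ has $y_Z=x_Z$ and $F(y)\le F^*+\Gamma|Z|$.

Assumption 3 says that freezing blocks costs at most $\Gamma$ per block. It excludes no problem, since it always holds with $\Gamma=\Phi$. For the problems of §4.2, $\Gamma$ is a constant while $\Phi$ is proportional to $b$.

For integers $r\ge2$ and $1\le s\le b/r$, define the **meeting profile**

$$\gamma_r(s)=\frac1s\ \min_{V_1,\dots,V_r}\ \mathbb E\Big[\min_j|S\cap V_j|\Big],$$

where the $V_j$ range over disjoint subsets of $[b]$ of size $s$. We write $\gamma=\gamma_{m+1}$ and read $1/0$ as $\infty$. For a vector $\mu\in\mathbb R^b$, we write $\mu(S)=\sum_{i\in S}\mu_i$.

**Lemma 2.**

*(a) If $\mu_1,\dots,\mu_r$ are probability vectors with disjoint supports and entries at most $1/s$, then $\mathbb E\min_j\mu_j(S)\ge\gamma_r(s)$. In particular, $\gamma_r$ is nondecreasing.*

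*(b) If $|S|\le q\le b$ always, then $s\gamma(s)\le(qs/b)^{m+1}$.*

*(c) If $S$ is a uniform $q$-subset with $q\ge m+1$ and $qs\le b$, then $s\gamma(s)\ge\big(\frac{qs}{4(m+1)b}\big)^{m+1}$.*

## 3 ALGORITHM

At a feasible point $x$, the model of block $i$ is

$$c_i(d_i)=\langle\nabla_if(x),d_i\rangle+\tfrac L2\|d_i\|^2+h_i(x_i+d_i)-h_i(x_i).$$

The *gain* of a working set is

$$g(S)=-\min\Big\{\sum_{i\in S}c_i(d_i):\ \sum_{i\in S}A_id_i=0\Big\}. \tag{2}$$

> **Algorithm 1: Composite minimization with a general sampling**
>
> For $k=0,1,\dots$
> 1. Draw $S_k$ from the sampling, independently of the past.
> 2. Let $d$ be the unique minimizer in (2) for $x^k$ and $S_k$, extended by zero.
> 3. Set $x^{k+1}=x^k+d$.

For pairs, this is Algorithm 1 of [1] with step size $1/L$. Assumption 1 gives $F(x^{k+1})\le F(x^k)-g(S_k)$, so the iterates stay in $X$. We write $\Delta_k=\mathbb EF(x^k)-F^*$.

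## 4 CONVERGENCE ANALYSIS

This section states the results and explains the main ideas. Complete proofs are in the appendix.

### 4.1 Matching bounds for every sampling

**Theorem 3.** *Fix a sampling and $L,\Phi,\Gamma>0$. Let $0<\epsilon\le\Phi/2$, and suppose $s=\lceil2\epsilon/\Gamma\rceil\le b/(m+1)$. There is a problem satisfying Assumptions 1–3, with linear $f$, box constraints and orthogonal $m\times m$ blocks $A_i$, on which the following hold.*

*(a) Every method that keeps its iterates feasible and changes only the blocks in $S_k$ at step $k$ needs $k\ge1/(2\gamma(s))$ to reach $\Delta_k\le\epsilon$.*

*(b) Algorithm 1 needs $k\ge\Phi/\big(4(m+1)\epsilon\gamma(s)\big)$.*

*Proof Sketch.* Assign the vertices of a regular simplex to the $m+1$ groups that attain $\gamma(s)$. Feasibility forces all groups to move by the same total amount, so the least represented group limits each step. ∎

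For $m\ge2$, every sampling of pairs has $\gamma\equiv0$. Thus the choice $A_i=I$ in the proof of the nonsmooth theorem of [1] cannot be relaxed even to orthogonal blocks.

The next theorem shows that no problem is substantially harder than this example.

**Theorem 4.** *There is a constant $C_m\ge1$, depending only on $m$, such that under Assumptions 1–3, for every sampling, every $1\le s\le b/(m+1)$ and every $k\ge1$, Algorithm 1 satisfies*

$$\Delta_k\le C_m\Big(\Gamma(s-1)+\frac{\Phi}{\gamma(s)\,k}\Big).$$

*Proof Sketch.* By duality, $g(S)=\inf_\lambda\sum_{i\in S}u_i(\lambda)$ for nonnegative convex functions $u_i$ on $\mathbb R^m$. Weight block $i$ by $u_i(\lambda)$, after capping the $O_m(s)$ largest values. A fixed-point argument gives a multiplier $\lambda$ at which the origin is a centerpoint of the weighted gradients $\nabla u_i(\lambda)$.

We then find $m+1$ heavy groups such that, however $\lambda$ moves, some group has no function that decreases. A working set that meets all the groups must therefore have positive gain. Quantitatively,

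$$\mathbb E\,g(S)\ge\delta_m\gamma(s)\,g([b]\setminus Z)\quad\text{for some }Z\text{ with }|Z|\le s/\delta_m,$$

where $\delta_m>0$ depends only on $m$. Assumption 3 pays for freezing $Z$. ∎

Let $k^*(\epsilon)$ be the least $k$ for which Algorithm 1 has $\Delta_k\le\epsilon$ on all problems satisfying Assumptions 1–3. In the range of Theorem 3, the two theorems give

$$\frac{\Phi}{4(m+1)\,\epsilon\,\gamma(\lceil2\epsilon/\Gamma\rceil)}\ \le\ k^*(\epsilon)\ \le\ \frac{3C_m\Phi}{\epsilon\,\gamma(\lceil\epsilon/(2C_m\Gamma)\rceil)}. \tag{3}$$

For uniform sets of $m+1$ blocks, Lemma 2 turns this into

$$k^*(\epsilon)=\Theta_m\Big(\frac{b^{m+1}\,\Phi}{\epsilon\,\max\{1,\epsilon/\Gamma\}^m}\Big),$$

and no other sampling of $m+1$ blocks has a better order. So the bound of Theorem 1 is tight when $\epsilon\le\Gamma$, and it is loose by a factor of order $(\epsilon/\Gamma)^m$ otherwise.

### 4.2 Rates that do not depend on the number of blocks

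The example in Theorem 3 has no strictly feasible point. We now show that the exponent $m+1$ persists when there is a large feasibility margin. Call a problem **regular** if:

- $L=1$ and $\|A_i\|\le1$ for all $i$;
- each $Q_i=\operatorname{dom}h_i$ is a closed subset of the unit ball;
- $|F(x)-F(y)|\le\sum_i\|x_i-y_i\|$ on $\prod_iQ_i$;
- $\sum_iA_iQ_i$ contains the ball of radius $b/2$ about the origin.

**Theorem 5.** *Let $q\ge m+1$, $k\ge b$ and $\sigma=(b/k)^{1/(m+1)}$, and suppose $\sigma b\ge6q$. For every sampling with $|S|\le q$, there is a regular problem on which Algorithm 1 has*

$$\frac{\Delta_k}{b}\ge\frac{\sigma}{24q}.$$

*With uniform $q$-subsets, every regular problem has $\Delta_k/b\le C'_m\,\sigma/q$, where $C'_m$ depends only on $m$.*

*Proof Sketch.* Regular problems have $\Gamma\le18$ and $\Phi\le4b$, so Theorem 4 gives the upper bound. For the lower bound, a quarter of the blocks have small gradients and can move only together with $m$ rare groups. ∎

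In this range, per-block accuracy $\alpha$ costs $\Theta_m(b\,(q\alpha)^{-(m+1)})$ iterations. The exponential dependence on $m$ moves from the number of blocks to the accuracy.

### 4.3 Large working sets

We do not claim that $C_m$ is small. For uniform sampling, the same multiplier gives a bound with explicit polynomial constants.

**Theorem 6.** *Under Assumptions 1–3, Algorithm 1 with uniform $q$-subsets satisfies*

$$\Delta_k\le8(m+1)^2\,\frac bq\Big(\Gamma+\frac{8\Phi}{k}\Big).$$

Count $b/q$ iterations as one pass, and take $\epsilon\ge\Gamma/2$ in the range of Theorem 3.

- If $q\le b\Gamma/(8\epsilon)$, then $qs\le b/2$. By Lemma 2(b), every method covered by Theorem 3(a) needs at least $2^{m-1}$ passes, for every sampling with $|S|\le q$.
- If $16(m+1)^2\,b\Gamma/\epsilon\le q\le b$, then $O(m^2\Phi/\epsilon)$ passes of Algorithm 1 with uniform $q$-subsets suffice.

### 4.4 Sum constraints

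In the nonsmooth setting of [1], two groups suffice for every $m$, and the limiting error can be found exactly. Let $\beta$ be the largest $s$ with $\gamma_2(s)=0$, or $0$ if there is none. For a graph whose edges all have positive probability, $\beta$ is the size of the largest *bipartite hole*: two disjoint sets of $\beta$ vertices with no edge between them.

**Theorem 7.** *Let Assumptions 1 and 2 hold, with $A_i=I_m$ and $h(x)=\sum_{i,\ell}h_{i\ell}(x_{i\ell})$. Suppose each $\operatorname{dom}h_{i\ell}$ has length at most $D$, and $z\mapsto z\nabla_{i\ell}f(x)+h_{i\ell}(z)$ is $G$-Lipschitz on it for every $x\in X$. For every sampling and $1\le s\le b/2$, Algorithm 1 satisfies*

$$\Delta_k\le2mGD(s-1)+\frac{2\Phi}{\gamma_2(s)\,k}.$$

*Over all such problems with given $m$, $G$ and $D$, the largest value of $\lim_k\Delta_k$ is exactly $2mGD\beta$.*

*Proof Sketch.* In each coordinate, the gain is the integral over prices of the smaller of supply and demand. This is the classical formula for the surplus of a market. We apply Lemma 2(a) at each price. ∎

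On the uniformly sampled clique, $s=1$ recovers the $O(b^2/k)$ rate of [1]. Every other graph has $\beta\ge1$.

## 5 APPLICATIONS

**Common topologies:** The smooth experiments of [1] use the Ring, Star + Ring and Tree + Ring graphs. Each has at most $2b$ edges, so by Turán's theorem it has an independent set of size at least $b/5$. Hence $\beta\ge\lfloor b/10\rfloor$. Initial errors in the class of Theorem 7 are at most $mGDb$ (Appendix G), so on each of these graphs a constant fraction of the largest possible error can persist forever.

The spectral gap does not detect this. With uniform edge probabilities as weights, the Laplacian of Star + Ring has gap at least $1/(2b)$, the same order as the clique's $2/(b-1)$.

**Network design:** By (3), a network designed for error of order $\rho b\Gamma$ should be judged by $\gamma(s)$ at $s\approx\rho b$. The following result gives the number of working sets it needs. For $m=1$ this is the familiar degree bound for dispersers [17].

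**Proposition 8.** *Let $\rho=s/b\le1/(16m)$ and $s\ge\log(1/\rho)$. Every sampling of $(m+1)$-sets with $\gamma(s)>0$ uses $\Omega_m(b\rho^{-m}\log(1/\rho))$ distinct sets. Some sampling on $O_m(b\rho^{-m}\log(1/\rho))$ such sets has $\gamma(s)$ at least half that of uniform sampling.*

For a fixed per-block accuracy, a network of bounded average degree is therefore as fast in the worst case as the complete network, up to factors depending only on $m$.

## 6 DISCUSSION AND FUTURE WORK

The meeting profile determines the worst-case behavior of feasible randomized CD on composite problems in the sense of (3). It accounts both for stalling on sparse graphs and for exponential dependence on the number of constraints.

Three questions remain open here. First, we have not determined the best constant $C_m$. Second, the two thresholds in §4.3 differ by a factor of order $m^2$. Third, the factor $\Phi/\epsilon$ in Theorem 3(b) and the lower bound in Theorem 5 are proved for Algorithm 1 only, and acceleration may improve them. It cannot improve Theorem 3(a).

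# Appendix

## A Proof of Lemma 2

(a) A probability vector with entries at most $1/s$ is a mixture of uniform distributions on $s$-subsets of its support, because these are the vertices of the corresponding polytope. Draw $V_j$ from the mixture for $\mu_j$. For fixed $S$,

$$\min_j\mu_j(S)=\min_j\mathbb E_V|S\cap V_j|/s\ \ge\ \mathbb E_V\min_j|S\cap V_j|/s.$$

Now average over $S$. Monotonicity follows by taking each $\mu_j$ uniform on a set of size $s'>s$.

(b) Choose disjoint sets $V_0,\dots,V_m$ of sizes $n_0,\dots,n_m$ uniformly at random. For fixed $S$,

$$\mathbb E_V\prod_j|S\cap V_j|=\prod_{j=0}^m n_j\,\frac{|S|-j}{b-j}\le(q/b)^{m+1}\prod_jn_j.$$

Hence some fixed choice of the sets satisfies

$$\mathbb E_S\prod_j|S\cap V_j|\le(q/b)^{m+1}\prod_jn_j. \tag{4}$$

Take all $n_j=s$. The minimum of nonnegative integers is at most their product, which proves (b).

(c) Fix $V_0,\dots,V_m$. Draw $S$ without replacement, starting with $m+1$ batches of size $q'=\lfloor q/(m+1)\rfloor\ge q/(2(m+1))$. Whatever the earlier batches were, $V_j$ has been met by the end of batch $j$ with probability at least $1-(1-s/b)^{q'}\ge q's/(2b)$. Multiplying these bounds proves (c). ∎

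## B Proof of Theorem 3

Let $V_0,\dots,V_m$ attain $\gamma(s)$. Let $a_0,\dots,a_m\in\mathbb R^m$ be unit vectors with $\langle a_i,a_j\rangle=-1/m$ for $i\ne j$. Then $\sum_jt_ja_j=0$ if and only if all $t_j$ are equal. Define $D$ and $c$ by $L(m+1)sD^2=\Phi$ and $csD=2\epsilon$.

All blocks lie in $\mathbb R^m$.

- For $i\in V_j$, let $A_i$ be orthogonal with first column $a_j$, and let $h_i$ be the indicator of $[0,D]\times\{0\}^{m-1}$.
- For all other $i$, let $A_i=I$, and let $h_i$ be the indicator of $\{0\}$.

Put $t_j(x)=\sum_{i\in V_j}x_{i1}$, $f=-ct_0$ and $x^0=0$. A point of the box is feasible exactly when all $t_j(x)$ have a common value $t(x)\in[0,sD]$.

The initial error is $2\epsilon$, and $X$ is the whole feasible set, with $\operatorname{diam}(X)^2=(m+1)sD^2$. So Assumptions 1 and 2 hold. Given $x\in X$ and $Z$, we can raise unfrozen coordinates until every group has total $\max\{t(x),(s-|Z|)D\}$. The resulting error is at most $cD|Z|=2\epsilon|Z|/s\le\Gamma|Z|$. So Assumption 3 holds.

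Let $M=\min_j|S\cap V_j|$, so that $\mathbb EM=s\gamma(s)$. A feasible step $d$ on $S$ changes every group total by the same amount $\nu$ and lowers $F$ by $c\nu$.

(a) The box gives $\nu\le DM$. Hence $\Delta_k\ge2\epsilon-kcDs\gamma(s)=2\epsilon(1-k\gamma(s))$.

(b) For the step $d$ of Algorithm 1, the model value $-\theta c\nu+\theta^2L\|d\|^2/2$ of $\theta d$ is minimized over $[0,1]$ at $\theta=1$. Thus $L\|d\|^2\le c\nu$. Cauchy–Schwarz in the least represented group gives $\nu^2\le M\|d\|^2$, so $\nu\le cM/L$. Therefore

$$\Delta_k\ge2\epsilon-\frac{kc^2s\gamma(s)}L=2\epsilon-\frac{4(m+1)\epsilon^2\gamma(s)\,k}{\Phi}.\qquad∎$$

## C Tools for the upper bounds

### C.1 From gains to rates

**Lemma 9.** *Let $\kappa>0$ and $\eta\ge0$. Suppose that, at every $x\in X$ and for every $\theta\in(0,1]$,*

$$\mathbb E\,g(S)\ge\kappa\big(\theta(F(x)-F^*-\eta)-\theta^2\Phi/2\big).$$

*Then $\Delta_k\le\eta+2\Phi/(\kappa k)$.*

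*Proof.* The sequence $e_k=\Delta_k-\eta$ is nonincreasing and at most $\Phi$. We may assume $e_k>0$. For $l<k$, apply the hypothesis at $x^l$ with the deterministic value $\theta=e_l/\Phi$, and take expectations. This gives $e_{l+1}\le e_l-\kappa e_l^2/(2\Phi)$. Hence $1/e_{l+1}\ge1/e_l+\kappa/(2\Phi)$, and we sum over $l$. ∎

Fix $x\in X$ and $Z$, and take $y$ from Assumption 3. Using $d=\theta(y-x)$ in (2), convexity gives

$$g([b]\setminus Z)\ge\theta\big(F(x)-F^*-\Gamma|Z|\big)-\theta^2\Phi/2. \tag{5}$$

Consequently, suppose that at every $x\in X$,

$$\mathbb E\,g(S)\ge\kappa\,g([b]\setminus Z)\quad\text{for some }Z\text{ with }|Z|\le N. \tag{6}$$

Then Lemma 9 gives

$$\Delta_k\le\Gamma N+\frac{2\Phi}{\kappa k}. \tag{7}$$

### C.2 The dual form of the gain

Define $u_i(\lambda)=\max_d\{\langle\lambda,A_id\rangle-c_i(d)\}$ for $\lambda\in\mathbb R^m$. Since $c_i$ is closed and strongly convex with $c_i(0)=0$, the function $u_i$ is finite, nonnegative, convex and $C^1$.

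The function $y\mapsto\min\{\sum_Sc_i(d_i):\sum_SA_id_i=y\}$ is proper and convex. It is closed because $\sum_Sc_i$ has compact sublevel sets. Its conjugate is $\sum_Su_i$, so biconjugation at $y=0$ gives

$$g(S)=\inf_\lambda\sum_{i\in S}u_i(\lambda). \tag{8}$$

In proving (6) from (8), we make two reductions.

First, we may assume $N<b$, since otherwise $Z=[b]$ works.

Second, we may assume that each $u_i$ is positive and tends to infinity with $\|\lambda\|$. To see this, add $\zeta(1+\|\lambda\|^2)$ to each $u_i$. As $\zeta\downarrow0$, each infimum in (8) decreases to its original value. There are finitely many sets $Z$, so one of them works along a sequence $\zeta\downarrow0$, and (6) passes to the limit.

### C.3 A balanced multiplier

Given $v_1,\dots,v_b\in\mathbb R^m$, call a probability vector $\mu$ **balanced** if

$$\mu(\{i:\langle v_i,\xi\rangle\ge0\})\ge\frac1{m+1}\quad\text{for all }\xi\in\mathbb R^m.$$

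**Lemma 10.** *Let the $u_i$ be positive, convex, $C^1$ and coercive, let $g$ be given by (8), and let $0<N<b$. There are $\lambda$ and $\tau>0$ such that $\mu_i=\min\{u_i(\lambda),\tau\}/(N\tau)$ is a balanced probability vector for $v_i=\nabla u_i(\lambda)$. Moreover, $\mu_i\le1/N$, the set $Z=\{i:u_i(\lambda)>\tau\}$ has at most $N$ elements, and*

$$g([b]\setminus Z)\le N\tau,\qquad g(S)\ge N\tau\,\min_\xi\ \mu(\{i\in S:\langle v_i,\xi\rangle\ge0\})\quad\text{for all }S. \tag{9}$$

*Proof.* For each $\lambda$, the function $\tau\mapsto\sum_i\min\{u_i(\lambda)/\tau,1\}$ equals $b$ up to $\tau=\min_iu_i(\lambda)$ and then decreases strictly to zero. So it equals $N$ at a unique $\tau(\lambda)$, which depends continuously on $\lambda$. This defines a continuous probability vector $\mu^\lambda$.

Let $C(\lambda)$ be the set of $z$ such that

$$\mu^\lambda(\{i:\langle\nabla u_i(\lambda)-z,\xi\rangle\ge0\})\ge\frac1{m+1}\quad\text{for all }\xi.$$

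This set is nonempty by the centerpoint theorem. It is convex because the condition for each $\xi$ is an upper bound on $\langle z,\xi\rangle$. By separation, it lies in the convex hull of the gradients. The map $C$ has a closed graph, because $\mu^\lambda$ is continuous and each strict inequality $\langle\nabla u_i(\lambda)-z,\xi\rangle<0$ persists near $(\lambda,z)$.

Convexity gives $\langle\nabla u_i(\lambda),\lambda\rangle\ge u_i(\lambda)-u_i(0)$. By coercivity, there is $R$ such that all these inner products are at least $1$ when $\|\lambda\|\ge R/2$. Let $M$ bound the gradient norms on the ball of radius $R$, and put $\omega=\min\{R/(2M),2/M^2\}$.

The map $\lambda\mapsto\lambda-\omega C(\lambda)$ sends this ball into itself. For $\|\lambda\|\le R/2$, this follows from the triangle inequality. For $\|\lambda\|\ge R/2$ and $z\in C(\lambda)$,

$$\|\lambda-\omega z\|^2\le\|\lambda\|^2-2\omega+\omega^2M^2\le\|\lambda\|^2.$$

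Kakutani's theorem gives a fixed point. There $0\in C(\lambda)$, so $\mu=\mu^\lambda$ is balanced.

Each $i\in Z$ has $\mu_i=1/N$, so $|Z|\le N$. Also $g([b]\setminus Z)\le\sum_{i\notin Z}u_i(\lambda)\le N\tau$. Finally, if $\langle v_i,\xi\rangle\ge0$, then $u_i(\lambda+\xi)\ge u_i(\lambda)\ge N\tau\mu_i$. The other terms of $\sum_Su_i(\lambda+\xi)$ are nonnegative, which proves (9). ∎

### C.4 Sampling from a balanced vector

A set or tuple of indices *captures* if the convex hull of its vectors $v_i$ contains the origin. Put $n=2(m+1)^2$.

**Lemma 11.** *Let $\mu$ be balanced, with entries at most $1/n$. Let $T$ contain each $i$ independently with probability $n\mu_i$. Then $T$ captures with probability at least $1/2$.*

*Proof.* Let $\operatorname{dist}(T)$ be the distance from the origin to $\operatorname{conv}\{v_i:i\in T\}$, with $\operatorname{dist}(\emptyset)=\infty$. Let $E_i$ be the event $\operatorname{dist}(T\cup\{i\})<\operatorname{dist}(T\setminus\{i\})$. It is independent of whether $i\in T$. By Carathéodory's theorem, $E_i$ holds for at most $m+1$ members of $T$. Therefore

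$$\sum_in\mu_i\Pr(E_i)\le m+1.$$

Suppose $T$ is nonempty and does not capture, and let $z$ be the point of its hull nearest the origin. Every $i$ with $\langle v_i,z\rangle\le0$ lies outside $T$, and adding it decreases the distance. Since $\mu$ is balanced, $\sum_in\mu_i\mathbf 1_{E_i}\ge2(m+1)$. The same inequality holds when $T=\emptyset$. By Markov's inequality, $T$ fails to capture with probability at most $1/2$. ∎

## D Proof of Theorem 4

We use the following qualitative form of [15, Theorem 1.1], first proved in [14].

**Density theorem.** *For every semialgebraic set $E\subseteq(\mathbb R^d)^r$ and every $\alpha>0$, there is $\delta'>0$ with the following property. If $P_1,\dots,P_r\subset\mathbb R^d$ are disjoint finite sets and $E$ contains at least an $\alpha$ fraction of $\prod_jP_j$, then there are $P'_j\subseteq P_j$ with $|P'_j|\ge\delta'|P_j|$ and $\prod_jP'_j\subseteq E$.*

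**Lemma 12.** *There is $\delta=\delta_m\in(0,1)$ with the following property. If $\mu$ is balanced with entries at most $\delta$, then there are disjoint $V_0,\dots,V_m$ with $\mu(V_j)\ge\delta$ such that every tuple in $\prod_jV_j$ captures.*

*Proof.* We will take $\delta\le1/n$. Let $\alpha$ be the probability that $m+1$ independent draws from $\mu$ capture. For each $l\le m+1$, the sum of $\prod_{i\in I}\mu_i$ over capturing $l$-sets $I$ is at most $\alpha$. Every capturing set contains one of size at most $m+1$. Lemma 11 and a union bound therefore give $1/2\le(m+1)n^{m+1}\alpha$. So $\alpha\ge\alpha_m:=1/(2(m+1)n^{m+1})$.

For large $M$, let each of $P_0,\dots,P_m$ contain $\lceil M\mu_i\rceil$ copies of $v_i$ for every $i$. Make all copies distinct by adding a label coordinate. Capturing ignores the labels, and by the Tarski–Seidenberg theorem it is a semialgebraic relation that depends only on $m$. For large $M$, at least an $\alpha_m/2$ fraction of the tuples capture.

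The density theorem now gives sets $P'_j$, with $\delta'$ depending only on $m$. Let $W_j$ be the set of indices that have a copy in $P'_j$. Every tuple in $\prod_jW_j$ captures, and $\mu(W_j)\ge\delta'/2$ when $M$ is large.

Set $\delta=\min\{1/n,\ \delta'/(4(m+1))\}$. For $j=0,\dots,m$ in turn, choose $V_j\subseteq W_j$ disjoint from the earlier sets, with $\delta\le\mu(V_j)\le2\delta$. This is possible because the available mass is at least $2(m+1)\delta-2m\delta$ and each entry is at most $\delta$. ∎

**The case $s\ge2$.** Make the reductions of §C.2 and apply Lemma 10 with $N=s/\delta$. The entries of $\mu$ are at most $\delta/s$, so Lemma 12 applies.

For every $\xi$, some group $V_j$ has $\langle v_i,\xi\rangle\ge0$ for all its members. Otherwise, choosing a member with a negative inner product from each group would give a tuple that does not capture.

Let $\mu^{(j)}$ be $\mu$ conditioned on $V_j$. Its entries are at most $1/s$. By (9) and Lemma 2(a),

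$$\mathbb E\,g(S)\ge N\tau\,\mathbb E\min_j\mu(S\cap V_j)\ge N\tau\delta\,\mathbb E\min_j\mu^{(j)}(S)\ge\delta\gamma(s)\,g([b]\setminus Z).$$

This is (6) with $\kappa=\delta\gamma(s)$. Since $s\le2(s-1)$, (7) proves the theorem with $C_m=2/\delta$.

**The case $s=1$.** This is the conformal decomposition argument of [3, 6]. Let $d$ attain $g([b])$. The cone $\{\theta\in\mathbb R^b_{\ge0}:\sum_i\theta_iA_id_i=0\}$ contains the all-ones vector. Write that vector as a sum of vectors $\theta^l$ on extreme rays of the cone. Each has at most $m+1$ nonzero entries. Put $g_l=-\sum_i\theta^l_ic_i(d_i)$, so that $\sum_lg_l=g([b])$.

Given $S$, let $\theta$ be the sum of those $\theta^l$ that are supported in $S$ and have $g_l>0$. Then $\theta\in[0,1]^b$, the step $(\theta_id_i)_i$ is admissible in (2), and $c_i(\theta_id_i)\le\theta_ic_i(d_i)$. Hence

$$g(S)\ge\sum_lg_l^+\,\mathbf 1\{\operatorname{supp}\theta^l\subseteq S\}.$$

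Each support lies in $S$ with probability at least $\gamma(1)$. So (6) holds with $N=0$ and $\kappa=\gamma(1)$, and (7) completes the proof. ∎

## E Proof of Theorem 5

Set $s=\lfloor\sigma b/(6q)\rfloor\ge1$, so that $\sigma/12\le qs/b\le\sigma/6$.

**Upper bound.** A regular problem satisfies Assumption 2 with $\Phi=4b$. We verify Assumption 3 with $\Gamma=18$. It suffices to find a feasible $y$ with the required properties, since if $y\notin X$ then $x$ itself works.

Let $z=|Z|$. If $z>b/8$, take $y=x$, whose error is at most $2b\le16z$.

Otherwise, let $y'$ agree with $x$ on $Z$ and with an optimal point elsewhere. Then $\|Ay'\|\le2z$ and $F(y')\le F^*+2z$, so we are done if $Ay'=0$. Suppose $Ay'\ne0$. The compact convex set $\{Ay:y\in\prod_iQ_i,\ y_Z=x_Z\}$ has support function at least $b/2-2z\ge b/4$ in every unit direction. It therefore contains a point $Ay''=-(b/4)Ay'/\|Ay'\|$. Put

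$$t=\frac{\|Ay'\|}{\|Ay'\|+b/4}\le\frac{8z}b,\qquad y=(1-t)y'+ty''.$$

Then $y$ is feasible, $y_Z=x_Z$, and $F(y)\le F(y')+2bt\le F^*+18z$.

Theorem 4 and Lemma 2(c) now give

$$\Delta_k\le C_m\,s\Big(18+\frac{4b}k\Big(\frac{48(m+1)}\sigma\Big)^{m+1}\Big)=O_m(s)=O_m(\sigma b/q).$$

**Lower bound.** Choose disjoint groups satisfying (4), with $n_0=\lceil b/4\rceil$ and $n_1=\dots=n_m=s$. Since $b\ge12$ and $ms\le b/6$, at least $b/2$ blocks lie outside the groups. Take $a_0,\dots,a_m$ as in Appendix B.

- For $i\in V_j$, the block is a scalar, $h_i$ is the indicator of $[0,1]$, and $A_i=(s/n_j)a_j$.
- For an outside block, $A_i=I_m$, and $h_i(x_i)=\|x_i\|$ on the unit ball and $\infty$ elsewhere.

Put $t_j(x)=(s/n_j)\sum_{i\in V_j}x_i$, $f=-\frac1m\sum_jt_j$ and $x^0=0$. This problem is regular. Setting all group variables to $1$ shows that its initial error is at least $s$.

We claim that the outside blocks stay at zero. Suppose they are zero at the current iterate. Let $d$ be the step, let $\nu_j=t_j(d)$, and let $j_*$ minimize $\nu_j$. Since $\sum_{\rm out}d_i=-\sum_j(\nu_j-\nu_{j_*})a_j$, taking the inner product with $a_{j_*}$ gives

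$$\frac1m\sum_j(\nu_j-\nu_{j_*})\le\sum_{\rm out}\|d_i\|. \tag{10}$$

Let $\nu$ be the point of $[\min_j\nu_j,\max_j\nu_j]$ nearest zero. It lies between $0$ and each $\nu_j$. Scale the part of $d$ in each group by a factor in $[0,1]$ so that its value of $t_j$ becomes $\nu$, and delete the outside part.

The modified step is feasible, and its norm is no larger. Its linear term increases by at most the left side of (10), while its nonsmooth term decreases by the right side. Since the minimizer of (2) is unique, the modified step equals $d$. This proves the claim.

Each step therefore has $t_j(d)=\nu$ for all $j$, and it lowers $F$ by $c\nu$, where $c=(m+1)/m\le2$. As in Appendix B, $\|d\|^2\le c\nu$. Cauchy–Schwarz gives $\nu^2\le(s/n_0)^2|S\cap V_0|\,\|d\|^2$. Moreover, $\nu=0$ unless $S$ meets every group. Thus

$$c\nu\le4(s/n_0)^2\prod_j|S\cap V_j|.$$

By (4), the expected total decrease in $k$ steps is at most

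$$16s\,\frac kb\Big(\frac{qs}b\Big)^{m+1}\le\frac{16s}{6^{m+1}}\le\frac s2.$$

Hence $\Delta_k\ge s/2\ge\sigma b/(24q)$. ∎

## F Proof of Theorem 6

Put $\pi=q/(4b)$ and $N=n/\pi=8(m+1)^2b/q$. Make the reductions of §C.2 and apply Lemma 10.

Let $S'$ contain each index independently with probability $\pi$. Form $T$ by keeping each $i\in S'$ independently with probability $N\mu_i\le1$. Then $T$ has the distribution in Lemma 11.

A capturing set meets $\{i:\langle v_i,\xi\rangle\ge0\}$ for every $\xi$. So (9) gives

$$g(S')\ge\tau\min_\xi\mathbb E\big[\,|\{i\in T:\langle v_i,\xi\rangle\ge0\}|\ \big|\ S'\big]\ge\tau\Pr(T\text{ captures}\mid S').$$

If $|S'|\le q$, extend $S'$ uniformly at random to a $q$-set $S$. Otherwise, draw a fresh uniform $q$-set $S$. By symmetry, $S$ is uniform. The function $g$ is nonnegative and monotone, and $\Pr(|S'|>q)\le1/4$ by Markov's inequality. Therefore

$$\mathbb E\,g(S)\ge\tau\Pr(T\text{ captures},\ |S'|\le q)\ge\frac\tau4\ge\frac{g([b]\setminus Z)}{4N}.$$

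Now apply (7) with $\kappa=1/(4N)$. ∎

## G Proof of Theorem 7

**A mixing inequality.** Let $w^1,w^2\in[0,1]^b$ have disjoint supports, and let $M$ be the smaller of their totals. We claim that

$$\mathbb E\min\{w^1(S),w^2(S)\}\ge\gamma_2(s)\,(M-s+1). \tag{11}$$

This is trivial if $M\le s-1$. Otherwise, scale both vectors down to total $M$. If $M\ge s$, apply Lemma 2(a) to $w^1/M$ and $w^2/M$.

If $s-1<M<s$, each $w^j$ is a mixture of indicators of subsets of its support of sizes $s-1$ and $s$. The sets of size $s$ have total weight $M-s+1$. So $w^j\ge(M-s+1)s\,\mu_j$ for a probability vector $\mu_j$ with entries at most $1/s$, and Lemma 2(a) again gives (11).

**The surplus formula.** Fix $x\in X$, $\theta\in(0,1]$ and a coordinate $\ell$. Problem (2) splits over coordinates. Let $g_\ell(S)$ be the gain in coordinate $\ell$ when steps are further restricted to $|d_{i\ell}|\le\theta D$. Let $u_i$ be the corresponding scalar dual functions, so that (8) holds for $g_\ell$.

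The derivative $u_i'(\lambda)$ is the maximizer in the definition of $u_i(\lambda)$. It is continuous, nondecreasing and at most $\theta D$ in absolute value. The Lipschitz assumption gives $u_i'(-G)\le0\le u_i'(G)$. So $u_i'$ vanishes at some point of $[-G,G]$, and $u_i=0$ at that point. Consequently, for $\lambda\in[-G,G]$,

$$u_i(\lambda)=\int_{-G}^\lambda(u_i')^++\int_\lambda^G(u_i')^-,$$

where $a^\pm=\max\{\pm a,0\}$.

The function $\sum_S(u_i')^+$ is nondecreasing and $\sum_S(u_i')^-$ is nonincreasing. They agree at some point of $[-G,G]$, and that point minimizes $\sum_Su_i$. Hence

$$g_\ell(S)=\int_{-G}^G\min\Big\{\sum_{i\in S}u_i'(\lambda)^+,\ \sum_{i\in S}u_i'(\lambda)^-\Big\}\,d\lambda.$$

**The rate.** Apply (11) at each $\lambda$ to the vectors $(u_i'(\lambda)^\pm/(\theta D))_i$, and integrate. This gives

$$\mathbb E\,g_\ell(S)\ge\gamma_2(s)\big(g_\ell([b])-2G\theta D(s-1)\big).$$

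We have $g(S)\ge\sum_\ell g_\ell(S)$. For an optimal $x^*$, the step $\theta(x^*-x)$ obeys the added restriction, so

$$\sum_\ell g_\ell([b])\ge\theta(F(x)-F^*)-\theta^2\Phi/2.$$

Lemma 9 with $\kappa=\gamma_2(s)$ and $\eta=2mGD(s-1)$ gives the stated rate.

**The limiting error.** If $\beta<\lfloor b/2\rfloor$, taking $s=\beta+1$ gives $\lim_k\Delta_k\le2mGD\beta$.

To cover $\beta=\lfloor b/2\rfloor$, note that convexity and the Lipschitz assumption always give $\Delta_0\le G\|x^*-x^0\|_1$. In each coordinate $\ell$, the entries of $x^*-x^0$ sum to zero, and one of the two signs occurs at most $\lfloor b/2\rfloor$ times. So $\Delta_0\le2mGD\lfloor b/2\rfloor$.

For equality when $\beta\ge1$, take disjoint sets $V_1,V_2$ of size $\beta$ such that $S$ never meets both. Let $f=0$, $x^0=0$ and

$$h_{i\ell}(z)=\begin{cases}-Gz\ \text{ on }[0,D],&i\in V_1,\\ Gz\ \text{ on }[-D,0],&i\in V_2,\\ G|z|\ \text{ on }[-D/2,D/2],&\text{otherwise.}\end{cases}$$

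If $S$ misses $V_2$, then $h_{i\ell}(z)\ge-Gz$ for all $i\in S$. If $S$ misses $V_1$, then $h_{i\ell}(z)\ge Gz$ for all $i\in S$. In either case every feasible step $d$ has $h(d)\ge0$, so Algorithm 1 never moves. Setting all coordinates in $V_1$ to $D$ and all coordinates in $V_2$ to $-D$ is feasible and gives $F=-2mGD\beta$. ∎

## H Proof of Proposition 8

**Lower bound.** View the possible working sets as the edges of a hypergraph with average degree $\bar d$. Let $U$ contain each vertex independently with probability $\pi=4m\rho\le1/4$. Call $i$ *free* if $i\notin U$ and no edge through $i$ has all its other vertices in $U$. By the inequalities of Harris and Jensen, the expected number of free vertices is at least

$$b(1-\pi)(1-\pi^m)^{\bar d}\ge\tfrac b2\exp(-2\pi^m\bar d).$$

Suppose $|U|\ge ms$ and at least $s$ vertices are free. Take one group from the free vertices and $m$ groups from $U$. No edge meets all of these groups, so $\gamma(s)=0$.

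Thus, if $\gamma(s)>0$, the expected number of free vertices is at most

$$s+b\Pr(|U|<ms)\le s+be^{-s}\le2s,$$

by a Chernoff bound and $s\ge\log(1/\rho)$. Comparing the two estimates gives

$$\bar d\ge\frac{\log(1/(4\rho))}{2(4m\rho)^m}.$$

The number of edges is $b\bar d/(m+1)$, and $\log(1/(4\rho))\ge\frac12\log(1/\rho)$.

**Upper bound.** Draw $M$ independent uniform $(m+1)$-sets, and let the sampling be uniform on this list. For fixed groups, each drawn set meets all of them with probability $p=s^{m+1}/\binom b{m+1}\ge\rho^{m+1}$. Uniform sampling has $\gamma(s)=p/s$.

By a Chernoff bound, fewer than $Mp/2$ of the drawn sets meet all the groups with probability at most $\exp(-Mp/8)$. There are at most $(e/\rho)^{(m+1)s}$ choices of groups. So if $M>8(m+1)\,b\rho^{-m}\log(e/\rho)$, some list has $\gamma(s)\ge p/(2s)$. ∎
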